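# Order-Free Complexity of Derivative-Free Policy Optimization for Structured $\mathcal H_\infty$ Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Keivan, Dullerud, Seiler and Hu showed that a $(\delta,\epsilon)$-stationary point of the static output-feedback $\mathcal H_\infty$ cost can be found, with constant probability, from $O(\delta^{-1}\epsilon^{-4})$ exact cost evaluations or $O(\delta^{-3}\epsilon^{-8})$ simulator samples. We improve both bounds, uniformly in the order of the plant. For a fixed controller size, $\tilde O((\epsilon\max\{\delta,\epsilon\})^{-1/3})$ cost evaluations suffice. This is the cube root of the step count of descent methods. The algorithm is deterministic and queries only stabilizing controllers. Its query count becomes polylogarithmic when the optimal cost is separated from a lower bound imposed by the sensors. In the simulator model, $\tilde O(1/(\delta\epsilon))$ samples suffice with probability one.

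## 1 Introduction

Direct policy search tunes a controller from observations of its closed-loop performance. In $\mathcal H_\infty$ synthesis with static output feedback, the cost is nonconvex, nonsmooth, and finite only at stabilizing gains. Guo et al. [1] gave the first sample complexity analysis of this problem. For a gain with $d=n_un_y$ entries, their method reaches a $(\delta,\epsilon)$-stationary point with constant probability after $O(d^{3/2}\delta^{-1}\epsilon^{-4})$ cost evaluations [1, Theorem 3.7], or $O(d^{7/2}\delta^{-3}\epsilon^{-8})$ simulator samples [1, Section 4.2]. They asked whether the structure of the cost allows better bounds.

Structured controllers are most useful when the plant order $n_x$ is large or unknown. We therefore seek bounds that are uniform in $n_x$, which rules out identifying the plant. With $m=n_u+n_y$, our results are as follows.

1. *Exact zeroth-order oracle.* A deterministic algorithm needs only
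$$\tilde O\big(d^2m^{4/3}(\epsilon\max\{\delta,\epsilon\})^{-1/3}\big)$$
evaluations (Theorem 3.5). Keeping every query stabilizing costs at most $\min\{c^d,c/\epsilon\}$ more, for a constant $c$.
2. *Model-free simulator.* An algorithm that succeeds with probability one needs only $\tilde O(m/(\delta\epsilon))+O(n_u^2)$ samples (Theorem 4.2). This improves on [1] in each of $d$, $\delta$ and $\epsilon$.

Both results rest on one observation. Trajectories that the sensors cannot see impose a ceiling $\tau$ on $J^{-2}$, where $J$ is the cost. At levels below $\tau-\eta$, the function $J^{-2}$ is described to high precision by $\tilde O(m^2\eta^{-1/2})$ bits, whatever the plant order. Above that level, at most $\eta$ remains to be gained, so local search ends quickly.

**More on related work.** The closest bounds are listed below. The general results concern unconstrained problems.

| Reference | Setting | Oracle | Calls |
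|---|---|---|---|
| [1] | this problem | values | $O(d^{3/2}\delta^{-1}\epsilon^{-4})$ |
| [2] | Lipschitz | values | $O(d\delta^{-1}\epsilon^{-3})$ |
| [3] | $\mathcal H_\infty$, Moreau stationarity | subgradients | $O(\epsilon^{-4})$ |
| [4] | weakly convex | values, gradients | $\tilde O(d\delta^{-1}\epsilon^{-1})$ |
| [5] | weakly convex, Moreau stationarity, fixed $d\ge2$ | values | $\tilde O(\epsilon^{-(d-1)})$ |

Weak convexity of the $\mathcal H_\infty$ cost is due to Watanabe, Liao and Zheng [3]. For state feedback, Wang and Tang [6] obtain an $\epsilon$-optimal gain from $\tilde O(d\epsilon^{-3})$ values. They use a convex lifting that static output feedback generally lacks.

Several of our tools are borrowed. The local test in Section 3.2 combines the cutting-plane method of Davis et al. [4] with a proximal step. It recovers subgradients from values in the spirit of [7, 8]. Halving a set of hypotheses by checking short certificates comes from query learning [9, 10]. The ceiling is a frequency-domain counterpart of the kernel conditions in LMI synthesis [11]. Section 4 uses subspace projection, as do [12, 13]. What is new here is the order-free approximation of the cost and the complexity bounds it yields.

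## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B_r(K)$ for a closed Frobenius ball. Unless stated otherwise, $z$ ranges over the unit circle. A Laurent polynomial of degree $k$ involves the powers $z^{-k},\dots,z^k$.

Constants, including $c>0$ and those in $O(\cdot)$, depend only on the number $\Lambda$ below. The value of $c$ may change between occurrences. The notation $\tilde O$ also hides fixed powers of logarithms of $d$ and of the inverse accuracy parameters. Nothing hidden depends on $n_x$.

### 2.2 Static output feedback $\mathcal H_\infty$ control

The plant is $x_{t+1}=Ax_t+Bu_t+w_t$, $y_t=Cx_t$, with feedback $u_t=-Ky_t$. Put
$$A_K=A-BKC,\qquad W_K=Q+C^TK^TRKC,$$
and let $\mathcal K$ be the set of gains for which $A_K$ is Schur stable. As in [1], the cost on $\mathcal K$ is
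$$J(K)=\max_z\|W_K^{1/2}(zI-A_K)^{-1}\|. \tag{1}$$
Set $J=\infty$ outside $\mathcal K$, and let $J^*=\inf J$.

**Assumption 2.1.** The matrices $Q,R$ are positive definite, $C$ has full row rank, and a gain $K^0\in\mathcal K$ is given. A known number $\Lambda\ge2$ bounds $J(K^0)$ and the spectral norms of $A,B,C,(CC^T)^{-1},Q^{\pm1},R^{\pm1}$.

Every instance in [1] satisfies this assumption for some $\Lambda$. Knowledge of $\Lambda$ replaces the Lipschitz constants and stability margins used there to set the step size.

### 2.3 Stationarity and standard tools

Let $\partial$ denote the Clarke subdifferential [14], and put $\partial_\delta f(K)=\operatorname{conv}\bigcup_{Y\in\mathbb B_\delta(K)}\partial f(Y)$. A point $K$ is $(\delta,\epsilon)$-stationary for $f$ if $\operatorname{dist}(0,\partial_\delta f(K))\le\epsilon$. We use three standard facts.

**(F1)** A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [15].

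**(F2)** For $0<w\le b$ and $0<\beta\le1/2$, there is a real polynomial $p$ of degree $O(\sqrt{b/w}\log(1/\beta))$ with $|sp(s)-1|\le\beta$ on $[w,b]$. This is the Chebyshev bound [16].

**(F3)** Suppose $f$ is Lipschitz near $\mathbb B_s(Z)$ and $f<f(Z)+\epsilon s$ on its boundary. Then $\operatorname{dist}(0,\partial f(U))\le\epsilon$ for some $U\in\mathbb B_s(Z)$. Indeed, $f-\epsilon\|\cdot-Z\|_F$ has an interior maximizer.

### 2.4 Problem formulation: two oracle models

1. The *exact oracle* returns $J(K)$.
2. The *simulator* accepts a stabilizing gain $K$, a horizon $n$, and a signal. It applies to the signal either the $n$-step block Toeplitz matrix of the transfer function in (1), or its transpose. One such experiment costs $n$ samples.

Each power iteration in [1, Section 4.1] consists of one experiment of each kind. As in [1], experiments are noise-free.

## 3 Main Results

Proofs are collected in the supplementary material.

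### 3.1 Optimization landscape

We maximize the function
$$\varphi(K)=\min_{z,\ x\in\mathbb C^{n_x}\setminus\{0\}}q_{z,x}(K),\qquad q_{z,x}(K)=\frac{\|(zI-A_K)x\|^2}{x^*W_Kx}, \tag{2}$$
which is defined for every gain. Let $\mathcal D=\{K:\|K\|\le2\Lambda^2\}$.

**Lemma 3.1.** *(i) On $\mathcal K$ we have $\varphi=J^{-2}\le\Lambda$ and $\|K\|\le\Lambda J(K)$. On $\partial\mathcal K$ we have $\varphi=0$.*

*(ii) There are constants $L,\rho\ge1$ such that, on $\mathcal D$, $\varphi$ is $L$-Lipschitz in the spectral norm and $\varphi-\frac\rho2\|\cdot\|_F^2$ is concave. The same constants work if the minimum in (2) is restricted to a subfamily and $A,B$ are perturbed by at most $1$ in norm.*

Set $r_0=\min\{1/(16L\Lambda^2),1/\rho\}$. Call $K$ *good* if $K\in\mathcal K$ and $\varphi(K)\ge\varphi(K^0)/2$. Call $K$ *safe* if it is within spectral distance $4r_0$ of a good gain.

**Lemma 3.2.** *Every safe gain lies in $\mathcal K\cap\operatorname{int}\mathcal D$ and has cost at most $2J(K^0)$. If all of $\mathbb B_\delta(K)$ is safe, then*
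$$\operatorname{dist}(0,\partial_\delta J(K))\le4\Lambda^3\operatorname{dist}(0,\partial_\delta\varphi(K)).$$

For $x\in\ker C$, the quotient $q_{z,x}$ does not depend on $K$. Define the *ceiling* and the *gap* by
$$\tau=\min\Big\{2\Lambda,\ \inf_{z,\ 0\ne x\in\ker C}q_{z,x}\Big\},\qquad g=\tau-(J^*)^{-2}.$$
Then $\varphi\le\tau$ on $\mathcal K$, so $g\ge0$. Our algorithms know neither number.

The next result bounds the information content of $\varphi$ below the ceiling.

**Proposition 3.3.** *Let $0<\kappa\le\eta\le1$. There is a finite family $\mathcal F(\eta,\kappa)$ of bounded functions on $\mathcal D$, depending only on $\eta,\kappa,\Lambda,n_u,n_y$, with*
$$\log|\mathcal F(\eta,\kappa)|=O\big(m^2\eta^{-1/2}\log^5(m/\kappa)\big).$$
*For every plant satisfying Assumption 2.1, of any order, some $\psi\in\mathcal F(\eta,\kappa)$ satisfies*
$$|\psi(K)-\varphi(K)|\le\kappa\quad\text{for all }K\in\mathcal D\text{ with }\varphi(K)\le\tau-\eta. \tag{3}$$

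### 3.2 Warm-up: a local test

From now on, $0<\delta\le r_0$, $0<\epsilon\le1$, and $r=\max\{\delta,r_0\epsilon\}$.

**Lemma 3.4.** *Suppose $\mathbb B_{2r}(K)\subset\operatorname{int}\mathcal D$. There is a deterministic procedure $\mathrm{Test}(K)$ that evaluates $\varphi$ at $O(d^2\log^2(d/(\delta\epsilon)))$ points of this ball and returns one of the following:*

*(a) a gain $K'\in\mathbb B_r(K)$ with $\varphi(K')\ge\varphi(K)+r\epsilon/8$;*

*(b) a $(\delta,3\epsilon)$-stationary point $Y$ of $\varphi$ with $\mathbb B_\delta(Y)\subset\mathbb B_{2r}(K)$.*

*The same holds for any function with the two properties in Lemma 3.1(ii).*

Iterating the test from $K^0$ costs $\tilde O(d^2/(r\epsilon))$ queries. This is the baseline that known techniques provide.

### 3.3 Analysis for the exact oracle case

To beat this baseline, we apply the test where the surviving hypotheses predict that it will end in outcome (b). A wrong prediction eliminates half of them.

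**Algorithm 1: Median search.**

Set $\kappa=r\epsilon/100$ and $\eta_*=(m^2r\epsilon)^{2/3}$. Query $\varphi(K^0)$ and make $K^0$ the first *center*. At all times, $X$ is the latest center, and $\mathcal U$ is the set of gains within spectral distance $2r_0$ of some center. Whenever a test ends in outcome (b), stop and output $Y$.

*Phase I.* For each $\eta=1,\frac12,\frac14,\dots$ with $\eta\ge\eta_*$, run the following stage. Set $\mathcal V=\mathcal F(\eta,\kappa)$, and repeat steps 1–3 until $\mathcal V$ is empty.

1. Let $\mu$ be a pointwise median of $\mathcal V$. Choose $K\in\mathcal U$ at which $\mu(K)-\frac\epsilon{16}\|K-X\|_F$ is within $\kappa$ of its supremum over $\mathcal U$. Query $\varphi(K)$.
2. If $K$ is within spectral distance $r_0$ of a center, run $\mathrm{Test}(K)$. Otherwise, make $K$ a center if $\varphi(K)\ge\varphi(X)+r_0\epsilon/32$.
3. Delete from $\mathcal V$ every function that differs from $\varphi$ by more than $\kappa$ at some gain queried so far.

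*Phase II.* Start at the best gain queried so far. Run the test repeatedly, moving to $K'$ after each outcome (a).

**Theorem 3.5.** *Let Assumption 2.1 hold, let $0<\delta\le r_0$ and $0<\epsilon\le1$, and put*
$$T=d^2\min\Big\{\frac{m^{4/3}}{(\epsilon\max\{\delta,\epsilon\})^{1/3}},\ \frac{m^2}{\sqrt g}\Big\}.$$

*(1) Algorithm 1, run with $\epsilon/(12\Lambda^3)$ in place of $\epsilon$, returns a $(\delta,\epsilon)$-stationary point of $J$ after at most $\tilde O(T)+\min\{c^d,c/\epsilon\}$ queries. The output and all queried gains are stabilizing and have cost at most $2J(K^0)$.*

*(2) If queries outside $\mathcal K$ are allowed, a deterministic variant returns an output with the same properties after $\tilde O(T)$ queries.*

**Query complexity.** For fixed $d$, the count is $\tilde O((\delta\epsilon)^{-1/3})$ when $\delta\ge\epsilon$. When $\delta\le\epsilon$, it is $\tilde O(\epsilon^{-2/3})$, and $\delta$ enters only through logarithms. If $g$ is bounded below, the count is polylogarithmic in $1/(\delta\epsilon)$. The dependence on $d$ is worse than in [1, 2], so the improvement concerns high accuracy.

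**Feasibility.** Both conclusions of [1, Theorem 3.7], stability of the iterates and stationarity of the output, now hold with certainty.

**Computation.** The theorem bounds oracle calls. Algorithm 1 maintains an exponentially large family and is not computationally efficient.

## 4 Sample Complexity for the Model-Free Case

### 4.1 Estimating the cost at all gains simultaneously

The method of [1] estimates $J$ afresh at every query. The approximation behind Proposition 3.3 lets one batch of experiments serve all gains.

**Proposition 4.1.** *Let $0<\kappa\le\eta\le1$. With probability one, $\tilde O(m/\eta)+O(n_u^2)$ samples, taken at gains in $\mathbb B_{r_0}(K^0)$, determine a function $\psi=O(1)$ on $\mathcal D$ that has the two properties in Lemma 3.1(ii) and satisfies*
$$\psi\ge\varphi-\kappa\ \text{ on }\mathcal D,\qquad \psi\le\varphi+\kappa\ \text{ wherever }\varphi\le\tau-\eta. \tag{4}$$

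The function $\psi$ is obtained by restricting (2) to a subspace of dimension $\tilde O(m/\eta)$ and to finitely many frequencies.

### 4.2 Sample complexity of finding a stationary point

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $0<\delta\le r_0$ and $0<\epsilon\le1$. There is an algorithm that simulates only stabilizing gains, uses*
$$\tilde O\Big(\frac{n_u+n_y}{\delta\epsilon}\Big)+O(n_u^2)$$
*samples, and with probability one returns a $(\delta,\epsilon)$-stationary point of $J$ with cost at most $2J(K^0)$.*

The algorithm iterates the local test on $\psi$, which needs no further samples. Replacing centroid cuts by the ellipsoid method in that test makes the numbers of arithmetic operations and Hermitian eigenvalue computations polynomial in $n_x,d,1/\delta,1/\epsilon$.

## 5 Conclusion and Future Work

Below its sensor ceiling, the structured $\mathcal H_\infty$ cost has a short description whose length is independent of the plant order. This yields $\tilde O((\epsilon\max\{\delta,\epsilon\})^{-1/3})$ exact queries and $\tilde O(1/(\delta\epsilon))$ simulator samples for a fixed controller size. We have not proved that these exponents are optimal. It also remains to attain the query bound in polynomial time and to handle noisy observations.

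# Supplementary Material

## A More on Problem Formulation

We eliminate the unmeasured part of the state. This section uses only the norm bounds in Assumption 2.1, not stability.

Let $C^\dagger=Q^{-1}C^T(CQ^{-1}C^T)^{-1}$. Let the columns of the real matrix $N$ be a basis of $\ker C$ with $N^TQN=I$. Then $CC^\dagger=I$ and $N^TQC^\dagger=0$. Write $x=C^\dagger y+N\xi$, so that $y=Cx$ and $\xi=N^TQx$. If $\ker C=\{0\}$, all terms involving $N$ are absent.

With $v=(y,-Ky)\in\mathbb C^m$, we have
$$(zI-A_K)x=(zI-A)N\xi+E(z)v,\qquad x^*W_Kx=\|\xi\|^2+v^*\Sigma v,$$
where $E(z)=[(zI-A)C^\dagger,\ -B]$ and $\Sigma=\operatorname{diag}((CQ^{-1}C^T)^{-1},R)$. Define
$$M(z)=N^T(zI-A)^*(zI-A)N,\qquad F(z)=N^T(zI-A)^*E(z).$$
On the circle, $M$, $F$ and $E^*E$ are Laurent polynomials of degree one, with real coefficients of norm $O(1)$. By the definition of $\tau$, $M(z)\succeq\tau I$.

Fix $t<\tau$ and $y$. The quadratic form $\|(zI-A_K)x\|^2-t\,x^*W_Kx$ has the unique minimizer
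$$\xi=-(M(z)-tI)^{-1}F(z)v. \tag{A.1}$$
Its minimum is $v^*\Pi(z,t)v$, where $\Pi$ is the $m\times m$ matrix
$$\Pi(z,t)=E^*E-t\Sigma-F^*(M-tI)^{-1}F. \tag{A.2}$$
Consequently,
$$\lambda(K,t):=\min_{z,\ \|y\|=1}v^*\Pi(z,t)v=\min_{z,\ \|Cx\|=1}(q_{z,x}(K)-t)\,x^*W_Kx .$$

If $\|Cx\|=1$, then $x^*W_Kx\ge\Lambda^{-3}$. If $\varphi(K)<\tau$, every minimizer in (2) has $Cx\ne0$ and can be scaled to $\|Cx\|=1$. Hence, for $t<\tau$,
$$\begin{aligned}\lambda(K,t)&\ge\Lambda^{-3}(\varphi(K)-t)&&\text{if }t\le\varphi(K),\\ \lambda(K,t)&\le\Lambda^{-3}(\varphi(K)-t)&&\text{if }t>\varphi(K).\end{aligned}\tag{A.3}$$

## B Detailed Proofs

### B.1 Proof of Lemma 3.1

Substituting $x=(zI-A_K)^{-1}w$ gives $\varphi=J^{-2}$ on $\mathcal K$. On $\partial\mathcal K$, the matrix $A_K$ has an eigenvalue on the circle, so $\varphi=0$. The $\mathcal H_\infty$ norm dominates every impulse response coefficient. Therefore
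$$J(K)^2\ge\|W_K\|\ge\max\{\Lambda^{-1},\ \Lambda^{-2}\|K\|^2\},$$
which proves (i).

For (ii), take $\|x\|=1$ and $K\in\mathcal D$. The numerator and denominator of $q_{z,x}$ are quadratic in the vector $KCx$, with coefficients of norm $O(1)$. The denominator is at least $1/\Lambda$. Thus the first and second derivatives of $q_{z,x}$ in a direction $\Delta$ are $O(\|\Delta\|)$ and $O(\|\Delta\|^2)$. These bounds also hold after the stated perturbations. Lipschitz bounds and concavity are preserved by minima. ∎

In particular, for $Y\in\operatorname{int}\mathcal D$, $U\in\mathcal D$ and $H\in\partial\varphi(Y)$,
$$\|H\|_F\le L,\qquad \varphi(U)\le\varphi(Y)+\langle H,U-Y\rangle+\tfrac\rho2\|U-Y\|_F^2. \tag{B.1}$$

### B.2 Proof of Lemma 3.2

A good gain has norm at most $\sqrt2\Lambda^2$, so its spectral $4r_0$-ball lies in $\operatorname{int}\mathcal D$. Since $\varphi(K^0)\ge\Lambda^{-2}$, on that ball
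$$\varphi\ge\varphi(K^0)/2-4Lr_0\ge\varphi(K^0)/4>0.$$
The ball is connected and misses $\partial\mathcal K$, so it lies in $\mathcal K$. On it, $J\le2J(K^0)\le2\Lambda$.

The chain rule gives $\partial\varphi=-2J^{-3}\partial J$. Every element of $\partial_\delta\varphi(K)$ therefore has the form $-\alpha H$, with $H\in\partial_\delta J(K)$ and $\alpha\ge2(2\Lambda)^{-3}$. ∎

### B.3 Proof of Proposition 3.3

Put $\eta'=\eta/4$ and $\kappa'=\kappa/4$. Let $\tau'$ be the largest multiple of $\eta'$ not exceeding $\tau$. For each integer $j\ge0$ with $w_j:=2^j\eta'\le2\Lambda$, set
$$t_j=\tau'-2w_j,\qquad I_j=[t_j,t_j+w_j].$$
These $O(\log(2/\eta))$ intervals cover $[0,\tau'-\eta']$.

**Polynomial approximation.** The spectra of all $M(z)$ lie in an interval $[\tau',b]$ with $b=O(1)$. Let $\beta=c\kappa\eta\le1/2$. By (F2), there is a polynomial $p_j$ of degree $O(\eta^{-1/2}\log(1/\beta))$ such that
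$$|(s-t_j)p_j(s)-1|\le\beta\quad\text{on }[\tau',b].$$
Since $s-t_j\ge2w_j$ there, we have $0\le w_jp_j(s)\le3/4$.

Fix $t\in I_j$. The map $p\mapsto p/(1-(t-t_j)p)$ sends $1/(s-t_j)$ to $1/(s-t)$. Its derivative is at most $16$ on $[0,3/(4w_j)]$. Evaluate it at $p_j(s)$ and truncate its geometric series after $\nu=O(\log(1/\beta))$ terms. This gives
$$\Big|\frac1{s-t}-\sum_{l=0}^{\nu-1}(t-t_j)^lp_j(s)^{l+1}\Big|\le\frac{8\beta+3(3/4)^\nu}{w_j}=O(\beta/\eta).$$

Substitute $s=M(z)$ and insert the sum in (A.2). We obtain an approximation of $\Pi(z,t)$ for $t\in I_j$, with error $O(\beta/\eta)$. It is a polynomial of degree $O(\nu)$ in $\sigma=(t-t_j)/w_j\in[0,1]$ and a Laurent polynomial of degree $O(\eta^{-1/2}\nu^2)$ in $z$. The coefficient of each $\sigma^l$ has norm $O(1/\eta)$ on the circle, and hence so do its Fourier coefficients.

**Rounding.** Over all $j$, there are $O(m^2\eta^{-1/2}\log^4(2/\kappa))$ scalar coefficients. Round them to a grid whose mesh is a sufficiently small inverse polynomial in $m/\kappa$. Take the Hermitian part of the result, using the first interval $I_j$ that contains $t$, and call it $\tilde\Pi(z,t)$.

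Define $\tilde\lambda$ from $\tilde\Pi$ as $\lambda$ was defined from $\Pi$. For $K\in\mathcal D$ and $\|y\|=1$ we have $\|v\|=O(1)$. The constants can thus be chosen so that
$$|\tilde\lambda-\lambda|<\Lambda^{-3}\kappa'\quad\text{on }\mathcal D\times[0,\tau'-\eta'].$$

**The family.** Let $\psi(K)$ be the least $t\in\kappa'\mathbb Z\cap[0,\tau'-\eta']$ with $\tilde\lambda(K,t)<0$, or $\tau'$ if there is none. Let $\mathcal F(\eta,\kappa)$ consist of the functions defined in this way from all possible values of $\tau'$ and of the rounded coefficients. Each coefficient takes $O(\log(m/\kappa))$ bits, which gives the size bound.

Suppose $\varphi(K)\le\tau-\eta$. Then $[\varphi(K)+\kappa',\varphi(K)+2\kappa']$ lies in $[0,\tau'-\eta']$ and contains a grid point. By (A.3), $\tilde\lambda<0$ at that point, while $\tilde\lambda>0$ at every grid point $t\le\varphi(K)-\kappa'$. Hence $|\psi(K)-\varphi(K)|\le2\kappa'\le\kappa$. ∎

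### B.4 Proof of Lemma 3.4

We first recover a subgradient from values.

**Lemma B.1.** *Let $0<s,\theta\le1$ and $\mathbb B_s(X)\subset\operatorname{int}\mathcal D$. From $O(d\log(2d/\theta))$ values of $\varphi$ in this ball, one can deterministically find $Y\in\mathbb B_s(X)$ and $G$ such that $\|G-H\|_F\le\theta$ for all $H\in\partial\varphi(Y)$.*

*Proof.* The function $\chi=\varphi-\frac\rho2\|\cdot-X\|_F^2$ is concave, and its supergradients on the ball have norm at most $L'=L+\rho$. Put $\theta'=\theta/(2\sqrt d)$. We determine one coordinate at a time, on nested balls starting from $\mathbb B_s(X)$.

In round $i$, restrict $\chi$ to the diameter of the current ball in the coordinate direction $e_i$. The *defect* of an interval is the secant slope on its left half minus that on its right half. If the slopes on its quarters are $\sigma_1\ge\dots\ge\sigma_4$, the defect equals
$$\tfrac12\big[(\sigma_1-\sigma_2)+2(\sigma_2-\sigma_3)+(\sigma_3-\sigma_4)\big].$$
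So the left, middle or right subinterval of half the length has at most half the defect. After $O(\log(2d/\theta))$ such steps we reach an interval $[Z-he_i,Z+he_i]$ whose left and right slopes satisfy $0\le\sigma_--\sigma_+\le\theta'$.

Let $s'=h\theta'/(2L')$. For $Y\in\mathbb B_{s'}(Z)$ and $H\in\partial\chi(Y)$, concavity gives
$$\chi(Z\pm he_i)\le\chi(Z)+2L's'\pm hH_i.$$
Thus $\sigma_+-\theta'\le H_i\le\sigma_-+\theta'$, and $|H_i-\sigma_+|\le\theta/\sqrt d$. Record $\sigma_+$ and continue with $\mathbb B_{s'}(Z)$, which lies in the current ball.

After $d$ rounds, let $Y$ be the last center. Let $G$ be the vector of recorded slopes plus $\rho(Y-X)$. ∎

**Case 1: $\delta\ge r_0\epsilon$, so $r=\delta$.** We follow the cutting-plane idea of [4]. Start with $\Omega=\mathbb B_1(0)$, and let $V$ be the centroid of $\Omega$. If $K+\frac r2V$ satisfies (a), return it.

Otherwise, $t\mapsto\varphi(K+tV)$ has secant slope below $\epsilon/4$ on $[0,r/2]$. Bisect, always keeping a half with slope below $\epsilon/4$, until the length $h$ is at most $\epsilon/(32\rho)$. Let $X-hV$ and $X$ be the corresponding endpoints.

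Apply Lemma B.1 at $X$ with $s=h\epsilon/(32L)$ and $\theta=\epsilon/8$. It returns $G$ and a point $Y\in\mathbb B_r(K)$. For $H\in\partial\varphi(Y)$, (B.1) gives
$$\varphi(X-hV)\le\varphi(X)+2Ls-h\langle H,V\rangle+2\rho h^2.$$
Hence $\langle H,V\rangle\le3\epsilon/8$ and $\langle G,V\rangle\le\epsilon/2$. If $G=0$, return $K$ as outcome (b). Otherwise intersect $\Omega$ with $\{U:\langle G,U-V\rangle\ge0\}$ and repeat.

Suppose $K$ is not $(\delta,\epsilon)$-stationary. By separation, some unit $U_*$ has $\langle H,U_*\rangle>\epsilon$ for all $H\in\partial_\delta\varphi(K)$. Every computed $G$ then satisfies $\langle G,U_*\rangle\ge7\epsilon/8$ and $\|G\|_F\le2L$. On $\mathbb B_{\epsilon/(16L)}(\frac34U_*)$ we get $\langle G,U\rangle\ge17\epsilon/32>\epsilon/2$, so this ball survives every cut.

By (F1), the volume of $\Omega$ falls below that of this ball after $O(d\log(2/\epsilon))$ cuts. If outcome (a) has not occurred by then, we may return $K$ as outcome (b).

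**Case 2: $\delta<r_0\epsilon$, so $r=r_0\epsilon$.** The function $\chi=\varphi-r_0^{-1}\|\cdot-K\|_F^2$ is concave and $O(1)$-Lipschitz on $\mathbb B_{2r}(K)$. We maximize it over $\mathbb B_r(K)$ by centroid cuts.

At a centroid $X$, apply Lemma B.1 with $s=\theta=c\delta\epsilon$, and add the gradient of the quadratic term at the returned point. For small $c$, this yields $G'$ with
$$\chi(U)\le\chi(X)+\langle G',U-X\rangle+\delta\epsilon/16\quad\text{for all }U\in\mathbb B_r(K).$$
Keep the half-space $\langle G',U-X\rangle\ge0$.

The points whose value is within $\delta\epsilon/16$ of the maximum contain a copy of $\mathbb B_r(K)$ scaled by $\Omega(\delta\epsilon)$. By (F1), within $O(d\log(1/(\delta\epsilon)))$ steps either one of them is cut off or $G'=0$. In both cases the best centroid $Y$ satisfies
$$\chi(Y)\ge\max_{\mathbb B_r(K)}\chi-\delta\epsilon/8.$$

If $\|Y-K\|_F\ge r/2$, then $\varphi(Y)\ge\varphi(K)+r\epsilon/4-\delta\epsilon/8$, which gives (a). Otherwise $\mathbb B_{\delta/2}(Y)\subset\mathbb B_r(K)$. By (F3), this smaller ball contains a point $U$ with $\operatorname{dist}(0,\partial\chi(U))\le\epsilon$. Then $\operatorname{dist}(0,\partial\varphi(U))\le\epsilon+2r/r_0=3\epsilon$, which gives (b).

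In both cases there are $O(d\log(1/(\delta\epsilon)))$ cuts, each using $O(d\log(d/(\delta\epsilon)))$ values. ∎

### B.5 Proof of Theorem 3.5

We analyze the algorithm with parameter $\epsilon$. By Lemma 3.2, a $(\delta,3\epsilon)$-stationary point of $\varphi$ whose $\delta$-ball is safe is $(\delta,12\Lambda^3\epsilon)$-stationary for $J$. Rescaling $\epsilon$ then changes only constants.

#### Proof of Statement 1

**Feasibility.** Every center and every Phase II iterate has value at least $\varphi(K^0)$. Every query is within spectral distance $3r_0$ of one of these gains, and so is the $\delta$-ball around the output. By induction and Lemma 3.2, these gains are good, and all queries and the output ball are safe.

**Rounds that add a center.** Each such round uses one query. The centers lie in $\mathcal D$ and are $r_0$-separated in the spectral norm. By comparing volumes, there are at most $(1+4\Lambda^2/r_0)^d$ of them. Each new center also raises $\varphi$ by at least $r_0\epsilon/32$, and $\varphi\le\Lambda$. Over the whole run, these rounds cost at most $\min\{c^d,c/\epsilon\}$ queries.

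**Every other round stops or halves $\mathcal V$.** If $|\mu-\varphi|>\kappa$ at a queried gain, step 3 deletes at least half of $\mathcal V$, because $\mu$ is a median. Suppose instead that $|\mu-\varphi|\le\kappa$ at all gains queried up to the end of the round. Note that $3\kappa\le r\epsilon/32\le r_0\epsilon/32$.

If $K$ is farther than $r_0$ from every center, compare $K$ with $X$ in step 1. This gives
$$\varphi(K)\ge\varphi(X)+r_0\epsilon/16-3\kappa\ge\varphi(X)+r_0\epsilon/32,$$
so $K$ becomes a center.

Otherwise the test is run. If it returned $K'$ as outcome (a), then $K'\in\mathcal U$, and comparing $K$ with $K'$ would give
$$\varphi(K')\le\varphi(K)+r\epsilon/16+3\kappa<\varphi(K)+r\epsilon/8.$$
This contradicts (a). So the test ends in outcome (b), and the algorithm stops.

A stage therefore has at most $\log_2|\mathcal F(\eta,\kappa)|+1$ rounds that add no center. By Proposition 3.3 and Lemma 3.4, they cost $\tilde O(d^2m^2\eta^{-1/2})$ queries. The sum over stages is $\tilde O(d^2m^2\eta_*^{-1/2})$.

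**Phase II.** If $\mathcal V$ becomes empty, the function in (3) has been deleted. Some queried gain must then have $\varphi>\tau-\eta$. The last stage has $\eta<2\eta_*$, so Phase II starts within $2\eta_*$ of the ceiling. If there are no stages, then $\eta_*>1$, and it starts within $2\Lambda\eta_*$ of the ceiling.

Each outcome (a) raises $\varphi$ by at least $r\epsilon/8$, and $\varphi\le\tau$ on $\mathcal K$. Phase II thus makes $O(1+\eta_*/(r\epsilon))$ tests. Since
$$\frac{\eta_*}{r\epsilon}=m^2\eta_*^{-1/2}=m^{4/3}(r\epsilon)^{-1/3},$$
we obtain the first term in $T$.

**The gap bound.** Let $g'=\min\{g,1\}$. In a stage with $\eta\le g'$, every stabilizing gain has $\varphi\le\tau-\eta$. The function in (3) is never deleted, so the algorithm stops in that stage.

If $g'\ge2\eta_*$, the schedule contains such a stage with $\eta>g'/2$. If $g'<2\eta_*$, then $\eta_*^{-1/2}\le(2/g')^{1/2}$. Either way, apart from rounds that add a center, the cost is $\tilde O(d^2m^2/\sqrt{g'})$. Since $g\le2\Lambda$, this is $\tilde O(d^2m^2/\sqrt g)$. ∎

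#### Proof of Statement 2

We enlarge the hypotheses so that they also predict stability. Put $a=1/(8\Lambda^2)$ and $\Phi(z)=C(zI-A_{K^0})^{-1}B$. For $K=K^0+\Delta\in\mathcal D$ with $\varphi(K)\ge a$,
$$\det(I+\Delta\Phi)=\frac{\det(zI-A_K)}{\det(zI-A_{K^0})},\qquad (I+\Delta\Phi)^{-1}=I-\Delta C(zI-A_K)^{-1}B.$$
By the argument principle, $K\in\mathcal K$ exactly when this determinant has winding number zero. The inverse has norm $O(1)$, since $\|(zI-A_K)^{-1}\|^2\le\Lambda/a$. The winding number is therefore unchanged if $\Phi$ is perturbed uniformly by a small enough constant.

The resolvent of the stable matrix $A_{K^0}$ is $O(1)$ on the circle, and hence on an annulus $1-c\le|z|\le1$. Cauchy's formula gives $\|A_{K^0}^k\|=O((1-c)^k)$. So $\Phi$ is approximated to the required accuracy by a polynomial in $z^{-1}$ of degree $O(1)$, with bounded coefficients whose entries are multiples of $c/d$.

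There are $\exp(O(d\log 2d))$ such polynomials. Each defines the set $\mathcal S$ of gains for which the corresponding determinant has no zero on the circle and has winding number zero. One of these sets agrees with $\mathcal K$ on $\{K\in\mathcal D:\varphi(K)\ge a\}$.

Let $f=\max\{J^{-2},a\}$. The oracle reveals $f$ at every gain, and $f=\varphi$ at safe gains. Use the hypotheses $\max\{\psi\mathbf 1_{\mathcal S},a\}$, with $\psi\in\mathcal F(\eta,\kappa)$ and $\mathcal S$ as above. The logarithm of their number is still $\tilde O(m^2\eta^{-1/2})$.

For the correct pair $(\psi,\mathcal S)$, the hypothesis is within $\kappa$ of $f$ at every $K\in\mathcal D$ with $f(K)\le\tau-\eta$. If $\varphi(K)\ge a$, this follows from (3) and the choice of $\mathcal S$. If $\varphi(K)<a$, then $f(K)=a$, and (3) gives $\psi(K)\le a+\kappa$.

Run Algorithm 1 with these hypotheses, with $f$ in place of $\varphi$, and with $\mathcal U=\mathcal D$ and $X=K^0$ fixed. In step 2, run the test exactly when $f(K)\ge\varphi(K^0)/2$, that is, when $K$ is good.

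If $\mu$ is within $\kappa$ of $f$ at all queried gains, step 1 gives $f(K)\ge\varphi(K^0)-3\kappa\ge\varphi(K^0)/2$. The test is then run and, as before, ends in outcome (b). Thus every round stops or halves $\mathcal V$. If $\mathcal V$ becomes empty, the best queried gain is good and has $\varphi=f>\tau-\eta$. Finally, $f\le\tau-g$ everywhere. The Phase II and gap arguments are therefore unchanged, and no centers are added. ∎

### B.6 Proof of Proposition 4.1

Let $S_K=W_K^{1/2}$. The impulse response in (1) begins $0,\ S_K,\ S_KA_K$. One experiment of horizon $3$ therefore multiplies a vector by $S_K$, $S_KA_K$ or $A_K^TS_K$. Two experiments multiply it by $W_K$.

**Step 1: products with the plant matrices.** Replacing $(B,C,R)$ by $(B/s,sC,R/s^2)$, for real $s\ne0$, changes neither $A_K$ nor $W_K$. We may thus assume $R_{11}=1$. All norms remain $O(1)$, and the sign of $s$ is still free.

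For unit vectors $\alpha,\gamma$ and $\Delta=r_0\alpha\gamma^T$,
$$W_{K^0+\Delta}+W_{K^0-\Delta}-2W_{K^0}=2r_0^2(\alpha^TR\alpha)\,bb^T,\qquad b=C^T\gamma.$$
Apply this matrix to a standard Gaussian vector $\omega$. For $\alpha=e_1$ we obtain $(b^T\omega)b$, and its inner product with $\omega$ is $(b^T\omega)^2$. Almost surely, this determines $b$ up to sign.

The choices $\gamma=e_j$ and $\gamma=(e_1+e_j)/\sqrt2$, $j\ne1$, together with $\gamma=e_1$, determine $C$ up to a global sign, which we absorb in $s$. The choices $\alpha=e_i$ and $\alpha=(e_i+e_j)/\sqrt2$, $i\ne j$, then determine $R$. This takes $O(n_y+n_u^2)$ experiments. Products with $Q=W_{K^0}-C^T(K^0)^TRK^0C$ are now available exactly.

Let $\kappa'$ be a small constant multiple of $\kappa$, with $\kappa'\le\eta/4$, and let $\beta=c\kappa'/\sqrt m$. The spectra of $Q$ and of $S_K$, for $K\in\mathcal D$, lie in a fixed compact subinterval of $(0,\infty)$. On that interval, (F2) gives an approximate inverse $p$ of degree $O(\log(1/\beta))$.

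The matrix $\hat A_K=p(S_K)S_KA_K$ is within $O(\beta)$ of $A_K$. Both $\hat A_K$ and its transpose can be applied using $O(\log(1/\beta))$ experiments. For $x_1=C^T(CC^T)^{-1}e_1$ we have
$$(A_{K^0}-A_{K^0+r_0e_ie_1^T})x_1=r_0Be_i.$$
Using $\hat A_K$ in this identity yields an explicit matrix $\hat B$ with $\|\hat B-B\|=O(\sqrt m\beta)$.

Set $\hat A=\hat A_{K^0}+\hat BK^0C$ and $\hat Q=p(Q)^{-1}$. Each product with $\hat A$, $\hat A^T$ or $\hat Q^{-1}$ costs $O(\log(1/\beta))$ experiments. For small $c$, the quotients (2) of the model $(\hat A,\hat B,C,\hat Q,R)$ are within $\kappa'$ of the true ones on $\mathcal D$. The same holds with $Q$ in place of $\hat Q$. In particular, $|\hat\varphi-\varphi|\le\kappa'$ and $|\hat\tau-\tau|\le\kappa'$.

**Step 2: the subspace.** In the rest of this proof, $C^\dagger,N,E,M,F$ denote the objects of Section A for the model. The identity $I=C^\dagger C+NN^T\hat Q$ gives
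$$\Gamma:=NN^T=\hat Q^{-1}-C^\dagger C\hat Q^{-1}.$$
After computing $C^\dagger$ with $n_y$ products, we can therefore multiply by $\Gamma$. Moreover,
$$NM(z)^jF(z)=\big[\Gamma(z^{-1}I-\hat A^T)(zI-\hat A)\big]^j\,\Gamma(z^{-1}I-\hat A^T)E(z).$$
This is a Laurent polynomial of degree $j+1$ with real $n_x\times m$ coefficients. All coefficients for $0\le j\le k$ can be computed recursively with $O(mk^2)$ products.

Take $k$ to be a sufficiently large multiple of $\eta^{-1/2}\log(2/\kappa)$. Let $\mathcal X$ be the complex span of the columns of these coefficients and of $C^\dagger$. Apply $\hat A$ and $Q$ to a real basis of $\mathcal X$, which takes $O(mk^2)$ more products. The total number of samples is $\tilde O(m/\eta)+O(n_u^2)$.

For a finite $\kappa'$-net $\mathcal Z$ of the circle, these data determine
$$\psi(K)=\min_{z\in\mathcal Z,\ 0\ne x\in\mathcal X}\frac{\|(zI-\hat A+\hat BKC)x\|^2}{x^*W_Kx}.$$
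Lemma 3.1(ii) applies to $\psi$, and $\varphi-\kappa'\le\psi=O(1)$ on $\mathcal D$.

**Step 3: accuracy below the ceiling.** Suppose $\varphi(K)\le\tau-\eta$. Then $t:=\hat\varphi(K)\le\hat\tau-\eta/2$. Let $(z,x)$ attain $\hat\varphi(K)$, with $\|x\|=1$.

The quadratic form of Section A is nonnegative at level $t$ and vanishes at $x$. By (A.1),
$$x=C^\dagger y-N(M(z)-tI)^{-1}F(z)v.$$
The spectrum of $M(z)-tI$ lies in $[\eta/2,O(1)]$. By (F2), its inverse is within $\kappa'$ of a polynomial in $M(z)$ of degree at most $k$. Substituting that polynomial gives $x'\in\mathcal X$ with $\|x'-x\|=O(\kappa')$.

The quotients are $O(1)$-Lipschitz in $(z,x)$ for $x$ near the unit sphere. Evaluating at $x'$ and the nearest point of $\mathcal Z$ gives $\psi(K)\le\varphi(K)+O(\kappa')$. This proves (4) when $\kappa'/\kappa$ is a small enough constant. ∎

### B.7 Proof of Theorem 4.2

We find a $(3\delta,4\epsilon)$-stationary point of $\varphi$ whose $3\delta$-ball is safe. Running the method with $\delta/3$ and $\epsilon/(16\Lambda^3)$ then proves the theorem, by Lemma 3.2.

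Apply Proposition 4.1 with
$$\eta=\delta\epsilon,\qquad s=\min\{\delta,\epsilon/\rho\},\qquad\kappa=s\epsilon/8.$$
This uses the claimed number of samples, all at safe gains. Starting from $K^0$, iterate the test of Lemma 3.4 on $\psi$.

**Feasibility.** Every iterate $K$ satisfies $\psi(K)\ge\psi(K^0)\ge\varphi(K^0)-\kappa$. If its predecessor is good, then $K$ is safe, and (4) gives
$$\varphi(K)\ge\min\{\tau-\eta,\ \varphi(K^0)-2\kappa\}\ge\varphi(K^0)-r_0\ge\varphi(K^0)/2.$$
By induction, all iterates are good.

Since $\psi=O(1)$, the iteration stops after $O(1/(r\epsilon))$ tests. It returns a $(\delta,3\epsilon)$-stationary point $Y$ of $\psi$. The ball $\mathbb B_{3\delta}(Y)$ lies within distance $4r\le4r_0$ of the last iterate, so it is safe.

**Stationarity.** Suppose first that some $Z\in\mathbb B_{2\delta}(Y)$ has $\varphi(Z)>\tau-\eta$. Then $\varphi\le\tau<\varphi(Z)+\delta\epsilon$ on $\mathbb B_\delta(Z)$. By (F3), $Y$ is $(3\delta,\epsilon)$-stationary for $\varphi$.

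Otherwise, (4) gives $|\psi-\varphi|\le\kappa$ on $\mathbb B_{2\delta}(Y)$. Take any $Z\in\mathbb B_\delta(Y)$ and $H\in\partial\psi(Z)$. For $\|U-Z\|_F=s$, inequality (B.1) applied to $\psi$ yields
$$\varphi(U)-\langle H,U-Z\rangle\le\varphi(Z)+2\kappa+\tfrac\rho2s^2<\varphi(Z)+\epsilon s.$$
By (F3), $H$ is within $\epsilon$ of $\partial\varphi(U)$ for some $U\in\mathbb B_s(Z)\subset\mathbb B_{2\delta}(Y)$. Taking convex combinations, every element of $\partial_\delta\psi(Y)$ is within $\epsilon$ of $\partial_{2\delta}\varphi(Y)$. Hence $\operatorname{dist}(0,\partial_{3\delta}\varphi(Y))\le4\epsilon$. ∎
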